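\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\tx}{\tilde x}
\newcommand{\ty}{\tilde y}
\newcommand{\lam}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Worst-Case Complexity of Average Curvature FISTA}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The AC-FISTA method of Liang and Monteiro estimates the curvature of a smooth
composite problem by $1/\alpha$ times the average of the observed curvatures,
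subject to a small positive floor. When the estimate fails a descent test, the
method takes a fallback step instead of backtracking. This paper asks what these
failed iterations cost, and determines the worst-case number of iterations needed
to find a $\hat\rho$-approximate stationary point. The answer changes abruptly at
$\alpha=0.9$. For $\alpha<0.9$, it is $\Theta(\hat\rho^{-2})$ on nonconvex
problems and $\Theta(\hat\rho^{-1})$ on convex ones. For $\alpha>0.9$, these
orders become $\exp(\Theta(\hat\rho^{-2}))$ and $\Theta(\hat\rho^{-2})$. In
particular, the practical choice $\alpha=0.5$ converges without the assumption on
the frequency of failed iterations used in its original analysis, but it is not
accelerated. We also show that the restart variant of AC-FISTA, whose analysis was
left open, can cycle forever on a convex problem in one variable.
\end{abstract}

\section{Introduction}

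This paper determines the worst-case iteration-complexity of the average curvature
FISTA (AC-FISTA) of Liang and Monteiro \cite{LM2} on the smooth composite problem
\begin{equation}\label{eq:prob}
\phi_*:=\min\{\phi(z):=f(z)+h(z): z\in\R^\nu\},
\end{equation}
where $h$ is a proper closed convex function with bounded domain and $f$ is a
possibly nonconvex function with Lipschitz continuous gradient.

An iteration of an accelerated composite gradient (ACG) method picks a point
$\tx_k$ and a curvature estimate $M_k>0$, and computes
\begin{equation}\label{eq:yg}
y^g_{k+1}:=\argmin_u\Big\{\ell_f(u;\tx_k)+h(u)+\frac{M_k}{2}\|u-\tx_k\|^2\Big\},
\end{equation}
where $\ell_f(u;x):=f(x)+\inner{\nabla f(x)}{u-x}$. The estimate is then compared
with the observed curvature
\begin{equation}\label{eq:C}
C_k:=\frac{2[f(y^g_{k+1})-\ell_f(y^g_{k+1};\tx_k)]}{\|y^g_{k+1}-\tx_k\|^2}.
\end{equation}
Call the iteration \emph{good} if $C_k\le0.9M_k$, and \emph{bad} otherwise. A
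backtracking method repeats a bad iteration with a larger estimate. AC-FISTA, like
its predecessor AC-ACG \cite{LM1}, moves on. It takes a step of FISTA \cite{BT} in
a good iteration and a step of the Auslender--Teboulle method \cite{AT} in a bad
one. It then sets $M_{k+1}$ to $1/\alpha$ times the mean of $C_0,\ldots,C_k$,
subject to a floor proportional to a second parameter $\gamma$.

The analysis in \cite{LM2} rests on a hypothesis, called Condition A, that from
some index on at most $k/3$ of the first $k$ iterations are bad. The sufficient
conditions given there require $\gamma=1$ or $\alpha=\cO(\gamma)$. They exclude
the pair $(\alpha,\gamma)=(0.5,10^{-6})$ with which the method performs so well in
experiments, and they leave open whether bad iterations do any real harm.

We therefore ask: \emph{what do the bad iterations cost?} The following table
gives the answer for fixed $\alpha$ and fixed $\gamma\le1/20$. Its entries are the
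worst-case numbers of iterations needed to find a $\hat\rho$-approximate
stationary point.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|c|c|c|}
\hline
 & $f$ convex & $f$ nonconvex\\ \hline
$0<\alpha<0.9$ & $\Theta(\hat\rho^{-1})$ & $\Theta(\hat\rho^{-2})$\\ \hline
$0.9<\alpha\le1$ & $\Theta(\hat\rho^{-2})$ & $\exp(\Theta(\hat\rho^{-2}))$\\ \hline
\end{tabular}
\end{center}
Three conclusions follow. First, AC-FISTA always terminates, and for $\alpha<0.9$
it has the usual nonconvex complexity without Condition A. Second, the threshold
$0.9$ is sharp: beyond it, box-constrained quadratic programs can require
exponentially many iterations. Third, no choice of $\alpha$ makes AC-FISTA an
accelerated method in the worst case. On convex problems it has at best the order
$\hat\rho^{-1}$ of the proximal gradient method, even when Condition A holds,
whereas the ACG method of \cite{GL} needs only $\cO(\hat\rho^{-2/3})$ iterations.

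We also settle a question raised at the end of \cite{LM2}. The restart variant of
AC-FISTA, which is the fastest method in most of the experiments reported there,
admits no convergence guarantee, because it can cycle.

{\bf Other related works.}
Line-search-free methods for convex problems include the adaptive gradient method
of \cite{MM} and the optimal method of \cite{LL}, both of which restrict the growth
of the stepsize. For nonconvex problems, \cite{LLX,YI} use the \emph{maximum} of
the observed curvatures, so that the estimate is too small by a fixed factor only
finitely often. This argument does not apply to an average. To our knowledge,
\cite{LM1,LM2} contain the best previous guarantees for the average curvature
methods, and no lower bounds specific to them were known.

Our examples borrow several known ideas. Chains that reveal one coordinate at a
time go back to \cite{Nes} and, in the nonconvex case, to \cite{CDHS}. The example
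of Subsection~\ref{sub:simplex} makes AC-FISTA imitate a Frank--Wolfe method and
then uses the sparsity argument of \cite{Jaggi,Lan}. A cycle on a univariate
piecewise quadratic function was exhibited for the heavy-ball method in \cite{LRP}.

{\bf Basic definitions and notation.}
The norm is Euclidean and $[t]_+:=\max\{t,0\}$. For a compact convex set $X$, we
write $D_X$, $I_X$ and $P_X$ for its diameter, its indicator function and the
projection onto it. If $s$ is the name of a variable, then $s(x)$ is the
corresponding coordinate of the vector $x$, and $\partial_sf$ is the corresponding
partial derivative.

{\bf Organization of the paper.}
Section~\ref{sec:main} recalls the method and states the results.
Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds.
Section~\ref{sec:restart} constructs the cycle, and Section~\ref{sec:end} discusses
what remains open.

\section{AC-FISTA and the main results}\label{sec:main}

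This section has three subsections. The first states the complexity bounds, the
second considers the practical parameters and the restart variant, and the third
compares our results with those of \cite{LM2}.

\subsection{AC-FISTA and its worst-case complexity}

We make the following assumptions on \eqref{eq:prob}:
\begin{itemize}
\item[(A1)] $h$ is proper, closed and convex, with domain $\cH$;
\item[(A2)] for some $L,D>0$, there is a compact convex set $\Omega\supset\cH$ with
$D_\Omega\le D$ on which $f$ is differentiable and $\nabla f$ is $L$-Lipschitz
continuous.
\end{itemize}
Let $\bar m\in[0,L]$ be the least $m\ge0$ such that
$f(u)-\ell_f(u;x)\ge-m\|u-x\|^2/2$ for all $u,x\in\Omega$. Thus $\bar m=0$ when $f$
is convex. A pair $(y,v)$ is a \emph{$\hat\rho$-approximate stationary point} if
$v\in\nabla f(y)+\partial h(y)$ and $\|v\|\le\hat\rho$. Throughout, $\tau:=0.9$.

\noindent\rule[0.5ex]{\columnwidth}{1pt}

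AC-FISTA \cite{LM2}

\noindent\rule[0.5ex]{\columnwidth}{1pt}
\begin{itemize}
\item[0.] Given $\alpha,\gamma\in(0,1]$, $\hat\rho>0$ and $y_0\in\cH$, put
$\mu:=\gamma L/\tau$, $M_0=\mu$, $A_0=0$, $x_0=y_0$ and $k=0$.
\item[1.] Put
\[
a_k=\frac{1+\sqrt{1+4M_kA_k}}{2M_k},\quad A_{k+1}=A_k+a_k,\quad
\lam_k=\frac{a_k}{A_{k+1}},\quad \tx_k=(1-\lam_k)y_k+\lam_kx_k.
\]
\item[2.] Obtain $y^g_{k+1}$ from \eqref{eq:yg}, and put
\[
d_k=y^g_{k+1}-\tx_k,\qquad v_{k+1}=-M_kd_k+\nabla f(y^g_{k+1})-\nabla f(\tx_k).
\]
If $\|v_{k+1}\|\le\hat\rho$, return $(y^g_{k+1},v_{k+1})$. Otherwise obtain $C_k$
from \eqref{eq:C}.
\item[3.] If $C_k\le\tau M_k$ (good iteration), put
\[
\ty_{k+1}=y^g_{k+1},\qquad
x_{k+1}=P_\Omega\big(\lam_k^{-1}[y^g_{k+1}-(1-\lam_k)y_k]\big).
\]
Otherwise (bad iteration), put
\[
x_{k+1}=\argmin_u\Big\{a_k[\ell_f(u;\tx_k)+h(u)]+\frac12\|u-x_k\|^2\Big\},\quad
\ty_{k+1}=(1-\lam_k)y_k+\lam_kx_{k+1}.
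\]
\item[4.] Pick $y_{k+1}\in\cH$ with $\phi(y_{k+1})\le\phi(\ty_{k+1})$, put
\begin{equation}\label{eq:M}
M_{k+1}=\max\Big\{\mu,\ \frac{C_0+\cdots+C_k}{\alpha(k+1)}\Big\},
\end{equation}
increase $k$ by one, and return to step 1.
\end{itemize}
\noindent\rule[0.5ex]{\columnwidth}{1pt}

The optimality condition of \eqref{eq:yg} gives
$v_{k+1}\in\nabla f(y^g_{k+1})+\partial h(y^g_{k+1})$, so the output is a
$\hat\rho$-approximate stationary point. In \cite{LM2} the floor is written as
$\gamma M$ for an input $M$. Since only this product matters, our choice $M=L/\tau$
loses no generality: any other input is covered by enlarging $L$ or decreasing
$\gamma$. The \emph{standard rule} in step 4 is $y_{k+1}=\ty_{k+1}$. It is the one
implemented in \cite{LM2}.

Our bounds are expressed in terms of
\[
K:=\frac{LD}{\hat\rho},\qquad Q:=\frac{\bar mLD_\cH^2}{\hat\rho^2}.
\]
Note that $Q\le K^2$, and that $Q=0$ when $f$ is convex. The first result holds for
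every admissible choice in step 4 and assumes nothing about the bad iterations.

\begin{theorem}\label{thm:upper}
AC-FISTA terminates. With constants depending only on $\alpha$, its number of
iterations is at most:
\begin{itemize}
\item[(a)] $\cO\big(\gamma^{-\tau/(\tau-\alpha)}\,[\,1+K/\sqrt\gamma+Q\,]\big)$ if
$\alpha<\tau$;
\item[(b)] $(1+K^2/\gamma^2)\exp\big(\cO(1+Q/\gamma)\big)$ for every
$\alpha\in(0,1]$.
\end{itemize}
\end{theorem}

Fix $(\alpha,\gamma)$. Let $\cN(K)$ be the supremum of the number of iterations of
AC-FISTA with the standard rule over all dimensions and all instances
$(f,h,\Omega,y_0)$ satisfying (A1) and (A2). Let $\cN_c(K)$ be the same supremum
over convex $f$. Rescaling the variables and the objective shows that both depend
on $(L,D,\hat\rho)$ only through $K$. Both are nondecreasing in $K$.

\begin{theorem}\label{thm:lower}
There is $\kappa=\kappa(\alpha,\gamma)>0$ such that, for all sufficiently large $K$:
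\begin{itemize}
\item[(a)] $\cN(K)\ge\kappa K^2$;
\item[(b)] $\cN(K)\ge\exp(\kappa K^2)$ if $\alpha>\tau$ and $\gamma<1$;
\item[(c)] $\cN_c(K)\ge\kappa K$ if $\gamma\le1/20$;
\item[(d)] $\cN_c(K)\ge\kappa K^2$ if $\alpha>\tau$ and $\gamma\le1/20$.
\end{itemize}
The instances in (a) and (b) are box-constrained quadratic programs. In (d), the
function $f$ is strongly convex with condition number less than $6$.
\end{theorem}

Combining the two theorems gives the table in the Introduction.

\begin{corollary}
Let $\gamma\le1/20$. If $\alpha<\tau$, then $\cN_c(K)=\Theta(K)$ and
$\cN(K)=\Theta(K^2)$ as $K\to\infty$. If $\alpha>\tau$, then
$\cN_c(K)=\Theta(K^2)$ and $\log\cN(K)=\Theta(K^2)$. The statements about $\cN$
hold for every $\gamma<1$.
\end{corollary}

The value $\gamma=1$ is exceptional, since then $C_k\le L\le\tau M_k$ and no
iteration is bad.

\subsection{The practical AC-FISTA and its restart variant}

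For $\alpha=0.5$, Theorem~\ref{thm:upper}(a) gives the unconditional bound
\begin{equation}\label{eq:practical}
\cO\big(\gamma^{-9/4}[\,1+K/\sqrt\gamma+Q\,]\big).
\end{equation}
By Theorem~\ref{thm:lower}(c), the term linear in $K$ cannot be replaced by one of
lower order when $\gamma=10^{-6}$. Acceleration is lost in function values as well.
For convex $f$, Lemma~\ref{lem:descent}(a) gives $\phi(y_k)-\phi_*=\cO(1/k)$, and
Proposition~\ref{prop:stair} shows that this order is attained, even by the best
iterate.

The restart variant of \cite[Section 4]{LM2} uses the standard rule together with a
function value test in the spirit of \cite{OC}. If iteration $k$ is good and
$\phi(y_{k+1})\ge\phi(y_k)$, the variant discards $y_{k+1}$, resets $x_k=y_k$ and
$A_k=0$, and performs iteration $k$ again. The implementation in \cite{LM2} starts
from a value $M_0$ above the floor, so we allow this too.

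\begin{theorem}\label{thm:restart}
Let $\gamma\le\alpha/100$ and $M_0\ge\mu$. There is a one-dimensional convex
instance on which, for every sufficiently small $\hat\rho$, the restart variant
never terminates and its iterates are eventually periodic.
\end{theorem}

The hypothesis is satisfied by $(\alpha,\gamma)=(0.5,10^{-6})$.

\subsection{Comparison with the analysis of \cite{LM2}}

Under Condition A, the leading term in \cite[Corollary 2.3]{LM2} is
$\cO(\alpha^{-2}\gamma^{-3}Q)$. The leading term of \eqref{eq:practical} needs no
such condition and has a smaller power of $1/\gamma$. The lower-order terms of
\eqref{eq:practical} have larger powers of $1/\gamma$ than those in \cite{LM2}.
That paper also gives bounds in terms of the estimates observed during a run, which
can be much smaller than any worst-case bound.

The proofs differ in two respects. First, \cite{LM2} imports from \cite{LM1} a
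count of the bad iterations and the monotonicity of $kM_k$. Both are proved in
\cite{LM1} for nonnegative curvatures, whereas $C_k$ in \eqref{eq:C} may be
negative. We use neither. A negative $C_k$ lowers the average and may cause later
bad iterations, but it also gives a larger decrease of $\phi$, and
Lemma~\ref{lem:count} charges the first effect to the second. Second, we show that
bad iterations make progress too, with a weight of order $1/k$. This gives
termination for every $\alpha$.

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

We assign to iteration $k$ the positive weight
\begin{equation}\label{eq:w}
w_k:=\begin{cases}M_k-C_k&\text{if $k$ is good,}\\
\lam_kM_k&\text{if $k$ is bad.}\end{cases}
\end{equation}
Lemmas~\ref{lem:basic}--\ref{lem:descent} lead to a bound on the total weight
accumulated before termination. Lemma~\ref{lem:count} converts it into a bound on
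the number of iterations when $\alpha<\tau$. In this section, the constants in
$\cO(\cdot)$ depend only on $\alpha$.

\begin{lemma}\label{lem:basic}
For every $k\ge0$, we have $x_k,\tx_k\in\Omega$, $|C_k|\le L$,
$M_k\lam_k^2A_{k+1}=1$, and
\[
\gamma L\le\mu\le M_k\le\frac{L}{\alpha\tau},\qquad
\frac{\alpha\tau k^2}{4L}\le A_k\le\frac{k^2}{\mu},\qquad
\lam_k^2\le\frac{4}{\alpha\tau\gamma(k+1)^2},\qquad
\lam_kM_k\ge\frac{\mu}{k+1}.
\]
\end{lemma}

\begin{proof}
The inclusions follow from the convexity of $\Omega$. The bounds on $C_k$ and $M_k$
then follow from (A2) and \eqref{eq:M}. Step 1 gives $A_{k+1}=M_ka_k^2$, which is
the stated identity. Hence
\[
\sqrt{A_{k+1}}-\sqrt{A_k}=\frac{a_k}{\sqrt{A_{k+1}}+\sqrt{A_k}}
\in\Big[\frac{1}{2\sqrt{M_k}},\frac{1}{\sqrt{M_k}}\Big],
\]
and summing gives the bounds on $A_k$. The last two bounds follow from
$\lam_k^2=1/(M_kA_{k+1})$.
\end{proof}

The next inequality is contained in the proof of \cite[Lemma 3.3]{LM2}. We include
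the short argument.

\begin{lemma}\label{lem:key}
Let $\Gamma_k:=\ell_f(\cdot;\tx_k)+h$. For every $u\in\cH$,
\begin{equation}\label{eq:key}
\Gamma_k(\ty_{k+1})+\frac{M_k}{2}\|\ty_{k+1}-\tx_k\|^2\le
(1-\lam_k)\Gamma_k(y_k)+\lam_k\Gamma_k(u)
+\frac{\|u-x_k\|^2-\|u-x_{k+1}\|^2}{2A_{k+1}}.
\end{equation}
\end{lemma}

\begin{proof}
Let $k$ be good and put $u'=(1-\lam_k)y_k+\lam_ku$. By strong convexity in
\eqref{eq:yg}, the left side of \eqref{eq:key} is at most
$\Gamma_k(u')+M_k(\|u'-\tx_k\|^2-\|u'-y^g_{k+1}\|^2)/2$. We have
$u'-\tx_k=\lam_k(u-x_k)$, and $\|u'-y^g_{k+1}\|\ge\lam_k\|u-x_{k+1}\|$ because
$P_\Omega$ is nonexpansive. The convexity of $\Gamma_k$ and the identity
$M_k\lam_k^2=1/A_{k+1}$ give \eqref{eq:key}.

If $k$ is bad, strong convexity in the definition of $x_{k+1}$ gives
\[
a_k\Gamma_k(x_{k+1})+\tfrac12\|x_{k+1}-x_k\|^2\le
a_k\Gamma_k(u)+\tfrac12\|u-x_k\|^2-\tfrac12\|u-x_{k+1}\|^2.
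\]
Divide by $A_{k+1}$, add $(1-\lam_k)\Gamma_k(y_k)$, and use the convexity of
$\Gamma_k$ and $\ty_{k+1}-\tx_k=\lam_k(x_{k+1}-x_k)$.
\end{proof}

We apply this inequality with three different points $u$.

\begin{lemma}\label{lem:descent}
Let $\delta_k:=\phi(y_k)-\phi_*$. Then:
\begin{itemize}
\item[(a)] $\delta_k\le\bar mD_\cH^2/2+\cO(LD^2/(\gamma k))$ for $k\ge1$;
\item[(b)] $w_k\|d_k\|^2/2\le\delta_k-\delta_{k+1}+(L+M_k)\lam_k^2D^2$ for $k\ge0$.
\end{itemize}
\end{lemma}

\begin{proof}
If $k$ is good, the left side of \eqref{eq:key} is at least
$\phi(y_{k+1})+w_k\|d_k\|^2/2$, by \eqref{eq:C}. If $k$ is bad, it is at least
$\phi(y_{k+1})-L\lam_k^2D^2/2$, since $\|\ty_{k+1}-\tx_k\|\le\lam_kD$. Moreover,
$\|y_k-\tx_k\|\le\lam_kD$ implies
\begin{equation}\label{eq:Gy}
\Gamma_k(y_k)\le\phi(y_k)+L\lam_k^2D^2/2.
\end{equation}

(a) Let $x_*$ solve \eqref{eq:prob}. By convexity of the squared norm,
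$\|x_*-\tx_k\|^2\le D_\cH^2+\lam_kD^2$, and so
$\Gamma_k(x_*)\le\phi_*+\bar m(D_\cH^2+\lam_kD^2)/2$. Taking $u=x_*$ in
\eqref{eq:key} and multiplying by $A_{k+1}$, we get
\[
A_{k+1}\delta_{k+1}\le A_k\delta_k+\frac{\bar m a_kD_\cH^2}{2}+\frac{3LD^2}{2M_k}
+\frac{\|x_*-x_k\|^2-\|x_*-x_{k+1}\|^2}{2}.
\]
Summing gives $2A_k\delta_k\le\bar mA_kD_\cH^2+(1+3k/\gamma)D^2$, and (a) follows
from Lemma~\ref{lem:basic}.

(b) The last term of \eqref{eq:key} is at most $M_k\lam_k^2D^2/2$. If $k$ is good,
take $u=y_k$ and use \eqref{eq:Gy}. If $k$ is bad, take $u=y^g_{k+1}$. By
\eqref{eq:yg},
\[
\Gamma_k(y^g_{k+1})\le\Gamma_k(y_k)+M_k\lam_k^2D^2/2-M_k\|d_k\|^2/2.
\]
The right side of \eqref{eq:key} is therefore at most
$\Gamma_k(y_k)+M_k\lam_k^2D^2-w_k\|d_k\|^2/2$, and \eqref{eq:Gy} again gives (b).
\end{proof}

The next lemma explains the threshold. In a bad iteration, $C_k$ exceeds
$\tau/\alpha$ times the mean of the earlier curvatures. If $\tau/\alpha>1$, a
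bounded sequence cannot keep doing this unless good iterations pull the mean down.

\begin{lemma}\label{lem:count}
Assume that $\beta:=\tau/\alpha>1$ and that iterations $0,\ldots,N-1$ are completed
without termination. Let $W$ be the total weight of the good ones among them. Then
\[
N\le2\Big(\frac{10W}{\mu}+\beta+1\Big)\Big(\frac{5}{2\gamma}\Big)^{1/(\beta-1)}.
\]
\end{lemma}

\begin{proof}
Let $g$ be the number of good iterations, and let $i_0<\cdots<i_{b-1}$ be the bad
ones, so that $N=g+b$. A good iteration has $w_k\ge\mu/10$. Hence
$q:=\lceil10W/\mu+\beta\rceil$ satisfies $q\ge g+\beta$. If $b\le q$, then $N\le2q$
and we are done. Assume that $b>q$, and define
\[
R_n:=-W+\sum_{l<n}C_{i_l}\qquad(0\le n\le b).
\]
Since $C_{i_l}>\tau\mu$, this sequence is increasing and
$R_q\ge0.9q\mu-W\ge0.8q\mu$. Since $C_k\ge-w_k$ for good $k$, we have
$\sum_{k<i_n}C_k\ge R_n$. Also $i_n\le n+g$. Thus, for $q\le n<b$, \eqref{eq:M}
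gives
\[
R_{n+1}-R_n=C_{i_n}>\tau M_{i_n}\ge\frac{\beta R_n}{n+g}.
\]
By Bernoulli's inequality and $q\ge g+\beta$,
\[
\Big(1-\frac{1}{n+q}\Big)^\beta\ge1-\frac{\beta}{n+g+\beta}
=\Big(1+\frac{\beta}{n+g}\Big)^{-1}.
\]
Hence $R_{n+1}/R_n\ge[(n+q)/(n+q-1)]^\beta$. Multiplying these inequalities and
using $N\le b+q-1$, we obtain
\[
NL\ge R_b\ge R_q\Big(\frac{b+q-1}{2q-1}\Big)^\beta
\ge0.8q\mu\Big(\frac{N}{2q}\Big)^\beta.
\]
Therefore $(N/(2q))^{\beta-1}\le5L/(2\mu)\le5/(2\gamma)$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:upper}:}
Suppose that iterations $0,\ldots,N-1$ are completed without termination. Each of
them satisfies $\hat\rho<\|v_{k+1}\|\le(M_k+L)\|d_k\|$. Sum
Lemma~\ref{lem:descent}(b) over $p\le k<N$, and use Lemma~\ref{lem:descent}(a) and
Lemma~\ref{lem:basic}. This gives
\begin{equation}\label{eq:budget}
\sum_{k=p}^{N-1}w_k
=\cO\Big(\frac{L^2}{\hat\rho^2}\Big[\bar mD_\cH^2+\frac{LD^2}{\gamma p}\Big]\Big)
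=\cO\Big(L\Big[Q+\frac{K^2}{\gamma p}\Big]\Big)\qquad\forall p\ge1.
\end{equation}

(a) Take $p=\lceil K/\sqrt\gamma\,\rceil$. Each of the first $p$ weights is
$\cO(L)$, so $W=\cO(L[1+K/\sqrt\gamma+Q])$. Now apply Lemma~\ref{lem:count}, noting
that $\mu\ge\gamma L$ and $1+1/(\beta-1)=\tau/(\tau-\alpha)$.

(b) By \eqref{eq:w} and Lemma~\ref{lem:basic}, every iteration has
$w_k\ge\gamma L/(10(k+1))$. With $p=\lceil K^2/\gamma^2\rceil$, either $N\le p$, or
\eqref{eq:budget} gives $\log[(N+1)/(p+1)]=\cO(1+Q/\gamma)$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Each of the three subsections constructs a family of instances with $h=I_\cH$. The
standard rule is in force. If iterations $0,\ldots,k-1$ all take the bad branch of
step 3, then
\begin{equation}\label{eq:AT}
x_{i+1}=P_\cH(x_i-a_i\nabla f(\tx_i))\ \ (i<k),\qquad
A_ky_k=\sum_{i=1}^ka_{i-1}x_i,\qquad A_{k+1}\tx_k=A_ky_k+a_kx_k.
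\end{equation}
Each family is indexed by an integer $n$, and the corresponding values of $K$ tend
to infinity with bounded consecutive ratios. By monotonicity of $\cN$ and $\cN_c$,
it suffices to prove the bounds for these values.

\subsection{A quadratic program: statements (a) and (b)}

Let $\eps\in(0,1/10]$ and $n\ge3$. The variables are $r,s\in\R$ and $u,z\in\R^n$.
With the conventions $u_0\equiv1$ and $u_{n+1}\equiv0$, define
\begin{gather*}
\cH=\Omega=[0,\eps^{-3}]\times[0,\eps^{-2}]\times[0,1]^n\times[0,\eps]^n,
\qquad y_0=0,\\
f=\frac{r^2+s^2+\|z\|^2}{2}-2\eps^{-3}r-\eps rs-2\eps\inner{u}{z}
+\eps^2\sum_{j=1}^n\Big[\frac{u_j(1-u_j)}{2}-u_{j-1}u_j\Big].
\end{gather*}
The method has to traverse the chain $u_1,\ldots,u_n$. The other variables serve to
keep the observed curvature close to $1$. We have
\begin{equation}\label{eq:grad}
\partial_{u_j}f=\eps^2\big(\tfrac12-u_{j-1}-u_j-u_{j+1}\big)-2\eps z_j,\qquad
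\partial_{z_j}f=z_j-2\eps u_j,
\end{equation}
so $|\partial_{u_j}f|\le5\eps^2$ on $\cH$. The Hessian of $f$ differs by at most
$5\eps$, in operator norm, from the orthogonal projector onto the variables
$(r,s,z)$. We take
\[
L=1+5\eps,\qquad D^2=2\eps^{-6}+2n,\qquad\hat\rho=\eps^2/4,
\]
so that $K^2=\Theta(n)$ for fixed $\eps$.

\begin{lemma}\label{lem:stop}
If $u_n(y^g_{k+1})<1$, then AC-FISTA does not stop at iteration $k$.
\end{lemma}

\begin{proof}
Let $j\ge1$ be the first index with $u_j(y^g_{k+1})<1$. Then
$\partial_{u_j}f(y^g_{k+1})\le-\eps^2/2$ by \eqref{eq:grad}, and every normal
vector to $\cH$ at $y^g_{k+1}$ has a nonpositive $u_j$-coordinate. Hence
$\|v_{k+1}\|\ge\eps^2/2$.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}(a):}
Take $\eps=1/10$. By \eqref{eq:grad} and induction on $k$, the coordinates
$u_j,z_j$ with $j>k$ vanish at $x_k$, $y_k$ and $y^g_k$, whichever branches are
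taken. By Lemma~\ref{lem:stop}, at least $n$ iterations are needed. \qed

\medskip
For the rest of this subsection, assume that $\alpha>\tau$, $\gamma<1$ and
$\eps^2\le\gamma/160$. Consider the \emph{forced run}, in which the stopping test
is omitted and step 3 always takes the bad branch (put $C_k=0$ if $d_k=0$). It
satisfies \eqref{eq:AT} and Lemma~\ref{lem:basic}, and
$\gamma\le M_k\le L/\tau\le2$. For this run, define
\[
k_0:=0,\qquad k_j:=\inf\{k:u_j(\tx_k)>1/2\},\qquad T_j:=A_{k_j}\qquad(1\le j\le n).
\]
We first show that each link of the chain multiplies $A_k$ by a constant factor.

\begin{lemma}\label{lem:chain}
We have $0<k_1<\cdots<k_n<\infty$, and:
\begin{itemize}
\item[(a)] if $i>j$ and $k\le k_j$, then $u_i$ and $z_i$ vanish at $x_k$ and at
$\tx_k$;
\item[(b)] for $j\ge1$, $u_j(\tx_k)$ is nondecreasing in $k$, and
$1-u_j(\tx_k)\le41T_j/A_k$ for $k\ge k_j$;
\item[(c)] $\eps^{-2}/10\le T_1\le11\eps^{-2}$, and
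$3T_j/2\le T_{j+1}\le700T_j$ for $1\le j<n$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that $k<k_j$ and that the coordinates in (a) vanish at $x_0,\ldots,x_k$.
Then they vanish at $\tx_k$. Since $u_j(\tx_k)\le1/2$, the corresponding partial
derivatives at $\tx_k$ are nonnegative, so these coordinates vanish at $x_{k+1}$.
This proves (a), and shows that $k_{j+1}>k_j$ when $k_j$ is finite.

We prove the monotonicity in (b) by induction on $j$. We have $u_j(x_k)=0$ for
$k\le k_{j-1}$. For $k\ge k_{j-1}$ we have $u_{j-1}(\tx_k)>1/2$, and hence
$\partial_{u_j}f(\tx_k)<0$. Thus $u_j(x_k)$ is nondecreasing, and \eqref{eq:AT}
gives $u_j(y_k)\le u_j(\tx_k)\le u_j(y_{k+1})$.

Next, suppose that a pair $(j,p)$ satisfies $\partial_{u_j}f(\tx_k)\le-\eps^2/4$
for all $k\ge p$. Then $u_j(x_i)=1$ whenever $A_i\ge A_p+4\eps^{-2}$, so
\eqref{eq:AT} yields
\begin{equation}\label{eq:push}
1-u_j(\tx_k)\le1-u_j(y_k)\le\frac{A_p+4\eps^{-2}}{A_k}\quad(k\ge1),\qquad
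k_j<\infty,\qquad A_{k_j-1}\le2(A_p+4\eps^{-2}).
\end{equation}
This applies to $(1,0)$, giving $A_{k_1-1}\le8\eps^{-2}$. On the other hand,
$1/2<u_1(x_{k_1})\le5\eps^2T_1$, which is the lower bound on $T_1$. For
$k\ge k_1-1$, it follows that $\lam_k^2\le1/(\gamma T_1)\le1/16$, and therefore
\begin{equation}\label{eq:ratio}
A_{k+1}\le4A_k/3\qquad(k\ge k_1-1).
\end{equation}
In particular, $T_1\le11\eps^{-2}$.

Now let $j\ge1$ with $k_j$ finite. By \eqref{eq:grad}, we may apply \eqref{eq:push}
to $(j,k_j)$. Since $4\eps^{-2}\le40T_j$, this proves (b). If $j<n$, let $p$ be the
first index with $A_p\ge164T_j$, so that $A_p\le219T_j$ by \eqref{eq:ratio}. By
(b), $u_j(\tx_k)\ge3/4$ for $k\ge p$, and hence \eqref{eq:push} applies to
$(j+1,p)$. Thus $k_{j+1}$ is finite and $T_{j+1}\le(4/3)\cdot518\,T_j\le700T_j$.

Finally, (a) and \eqref{eq:AT} give $1-u_{j+1}(\tx_k)\ge T_j/A_{k+1}$ for
$k\ge k_j$. For $k=k_{j+1}$ this shows that $A_{k+1}>2T_j$, and \eqref{eq:ratio}
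gives $T_{j+1}\ge3T_j/2$.
\end{proof}

The next lemma will show that AC-FISTA itself performs the forced run.

\begin{lemma}\label{lem:curv}
For $k<k_n$, we have $C_k\ge1-\cO(\eps)$, with a constant depending only on
$\gamma$.
\end{lemma}

\begin{proof}
Let $k_j\le k<k_{j+1}$, and recall that
$d_k=P_\cH(\tx_k-\nabla f(\tx_k)/M_k)-\tx_k$. For all $i$ we have
$|u_i(d_k)|\le5\eps^2/\gamma$. By Lemma~\ref{lem:chain}(a) and \eqref{eq:grad},
$u_i(d_k)=0$ for $i\ge j+2$. For $1\le i\le j$, the derivative
$\partial_{u_i}f(\tx_k)$ is negative, so Lemma~\ref{lem:chain}(b) and (c) give
$0\le u_i(d_k)\le1-u_i(\tx_k)\le41(2/3)^{j-i}$. Consequently,
\begin{equation}\label{eq:du}
\|u(d_k)\|^2\le\Big(\frac{5\eps^2}{\gamma}\Big)^2
+\Big(\frac{5\eps^2}{\gamma}\Big)^{3/2}\sum_{l\ge0}\sqrt{41(2/3)^l}=\cO(\eps^3).
\end{equation}

We now bound $\|d_k\|$ from below. Suppose that a coordinate of $\tx_k$ is at
distance $\theta$ from its upper bound, and that the corresponding partial
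derivative is at most $-\theta$. Then $\|d_k\|\ge\theta/2$, because $M_k\le2$. Such
a coordinate is found as follows.
\begin{itemize}
\item If $k=0$, use $r$, with $\theta=\eps^{-3}$.
\item If $1\le k<k_2$, use $s$. Since $a_0\ge1/2$, $\partial_rf(0)=-2\eps^{-3}$,
and $\partial_rf<0$ on $\cH$, we have $r(x_i)=\eps^{-3}$ for all $i\ge1$. Hence
$\partial_sf(\tx_k)=s(\tx_k)-\eps^{-2}=-\theta$. As $s(x_1)=0$, \eqref{eq:AT} gives
$\theta\ge\eps^{-2}a_0/T_2\ge1/15400$.
\item If $j\ge2$, use $z_j$. Since $u_j(\tx_k)>1/2$, we have
$\partial_{z_j}f(\tx_k)\le z_j(\tx_k)-\eps=-\theta$. Lemma~\ref{lem:chain} and
\eqref{eq:AT} give $\theta\ge\eps T_{j-1}/T_{j+1}\ge\eps/700^2$.
\end{itemize}
In all cases, $\|d_k\|\ge10^{-6}\eps$. The form of the Hessian gives
$C_k\ge1-\|u(d_k)\|^2/\|d_k\|^2-5\eps$, and \eqref{eq:du} completes the proof.
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:lower}(b):}
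By \eqref{eq:M}, $\tau M_k\le\max\{\gamma,\tau/\alpha\}(1+5\eps)$, and the maximum
is less than one. By Lemma~\ref{lem:curv}, we can fix $\eps=\eps(\alpha,\gamma)$,
independently of $n$, so that $C_k>\tau M_k$ for all $k<k_n$. Hence AC-FISTA agrees
with the forced run at these iterations, unless it has stopped. For $k<k_{n-1}$,
Lemma~\ref{lem:chain}(a) and \eqref{eq:grad} give $u_n(y^g_{k+1})=0$. By
Lemmas~\ref{lem:stop}, \ref{lem:basic} and~\ref{lem:chain}(c), the number of
iterations is at least
\[
k_{n-1}\ge\sqrt{\gamma T_{n-1}}\ge(3/2)^{(n-2)/2}.
\]
Since $K^2=\Theta(n)$, this proves the statement. \qed

\subsection{Loss of momentum: statement (c)}

In this subsection and the next, we take $L=\tau/\gamma\ge18$, so that $\mu=1$. We
let $a_k,A_k,\lam_k$ denote the numbers generated by step 1 when $M_k\equiv1$, and
we will check that the method does keep $M_k=1$. These numbers satisfy
\begin{equation}\label{eq:ak}
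a_0=1,\quad A_{k+1}=a_k^2,\quad\lam_k=\frac1{a_k},\quad
a_k+\frac12\le a_{k+1}\le a_k+1,\quad\frac{k+2}{2}\le a_k\le k+1.
\end{equation}
Since $2a_{i-1}A_i=A_i^2-A_{i-1}^2+a_{i-1}^2$ and $\{a_i\}$ is increasing, we also
have
\begin{equation}\label{eq:B}
\frac{A_k}{2}\le B_k:=\frac1{A_k}\sum_{i=1}^ka_{i-1}A_i\le\frac{A_k+a_{k-1}}{2}
\qquad(k\ge1).
\end{equation}
Statement (c) follows from the next result by taking $D=8$ and
$\hat\rho=\sigma/2$.

\begin{proposition}\label{prop:stair}
Let $n\ge1$, $P=\lceil4/\alpha\rceil$, $N=(n+5)P$ and $\sigma=1/(12PN)$. There is a
convex instance, with $16$-Lipschitz $\nabla f$ and $D_\Omega=8$, such that, if
$\hat\rho<\sigma$, then for $1\le k\le N$,
\[
M_k=1,\qquad\|v_k\|\ge\sigma,\qquad
\min\{\phi(y_k),\phi(y^g_k)\}-\phi_*\ge\sigma/2,
\]
and at most $k/4$ of the first $k$ iterations are bad.
\end{proposition}

The objective will have a small slope $\sigma$ in one variable $s$. Once every $P$
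iterations, a bad step pushes $x_k$ against a slanted facet of $\cH$, and the
projection erases the momentum gained in $s$.

\begin{proof}
We prescribe a trajectory, build the instance around it, and check that AC-FISTA
follows it. The variables are $s$ and $t=(t_0,\ldots,t_n)$, with unit vectors $e$
and $e_0,\ldots,e_n$.

\emph{The trajectory.}
Put $k_j=(j+4)P$ for $1\le j\le n+1$, and $\eta=1/(A_{k_1}-B_{k_1})$. By
\eqref{eq:B}, $0<\eta B_{k_1}\le3$. Let $x_0=y_0=-\eta B_{k_1}e_0$ and, for $k<N$,
\[
x_{k+1}=\begin{cases}
x_k-a_k(\sigma e-\eta e_0)&\text{if }k<k_1,\\
y_k+e_j&\text{if }k=k_j,\\
x_k-a_k\sigma e&\text{otherwise,}
\end{cases}
\qquad y_{k+1}=(1-\lam_k)y_k+\lam_kx_{k+1}.
\]
Put $b_0=0$ and $b_j=1-A_{k_j}/A_{k_{j+1}}$ for $1\le j\le n$. By \eqref{eq:ak},
$\sqrt{A_k}\ge k/2$ and
$\sqrt{A_{k_{j+1}}}\le\sqrt{A_{k_j}}+P\le1.4\sqrt{A_{k_j}}$. Together with
$A_{k_{j+1}}-A_{k_j}\ge4a_{k_j}$, this gives
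\begin{equation}\label{eq:b}
2\lam_{k_j}\le b_j\le\min\Big\{\frac12,\frac{4}{j+5}\Big\}\quad(1\le j\le n),
\qquad\sum_jb_j^2\le\frac{16}{5}.
\end{equation}
As $k$ runs up to $k_1$, the coordinate $t_0(y_k)$ increases to $0$ and $t_0(x_k)$
increases to $1$. For $k_j<k\le k_{j+1}$,
\[
t(x_k)=\sum_{i<j}b_ie_i+e_j,\qquad
t(y_k)=\sum_{i<j}b_ie_i+\Big(1-\frac{A_{k_j}}{A_k}\Big)e_j.
\]
In particular, $t(x_{k_j}-y_{k_j})=\omega_je_{j-1}$, where
$\omega_j:=1-b_{j-1}\in[1/2,1]$.

To follow the variable $s$, put $\Delta_k:=s(y_k)-s(x_k)+\sigma a_k$, so that
$\Delta_0=\sigma a_0$. If $k$ is one of the $k_j$, then
$s(x_{k+1})=s(y_{k+1})=s(y_k)$ and $\Delta_{k+1}=\sigma a_{k+1}$. Otherwise,
\[
s(x_{k+1})=s(y_k)-\Delta_k,\quad s(y_{k+1})=s(y_k)-\lam_k\Delta_k,\quad
\Delta_{k+1}=(1-\lam_k)\Delta_k+\sigma a_{k+1}.
\]
The second case occurs at most $5P$ times in a row. Hence, for $k<N$,
\begin{equation}\label{eq:Delta}
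\sigma a_k\le\Delta_k\le6P\sigma a_k\le\frac12,\qquad
\lam_k\Delta_k\le\frac1{2N}.
\end{equation}
By \eqref{eq:b} and \eqref{eq:Delta}, the box
\[
\cY:=\{-1/2\le s\le0,\ \ -3\le t_0\le0,\ \ 0\le t_j\le b_j\ (1\le j\le n)\}
\]
contains $y_0,\ldots,y_N$ and the points
$\hat y_j:=y_{k_j+1}+\lam_{k_j}\Delta_{k_j}(e_j-e)$. Moreover, $\cY$ and all the
$x_k$ lie in the ball $\Omega$ of radius $4$ centered at the origin.

\emph{The instance.}
Put $q_j=(1+\Delta_{k_j})/\omega_j\in[1,3]$, and define
\begin{gather*}
\cH=\{(s,t)\in\Omega:\ t_0\le0,\ \ t_j-s\le1-s(y_{k_j})\ (1\le j\le n)\},\\
f=\sigma s-\eta t_0+\frac12\sum_{j=1}^n[t_{j-1}-q_jt_j-b_{j-1}]_+^2.
\end{gather*}
The map $t\mapsto(t_{j-1}-q_jt_j)_j$ has norm at most $4$, so $f$ is convex with
$16$-Lipschitz gradient. The sum in $f$ and its gradient vanish whenever $t$
satisfies the bounds defining $\cY$. The set $\cH$ contains $\cY$, the point $-e$,
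and each point $x_{k_j+1}=y_{k_j}+e_j$. At $x_{k_j+1}$, both $e_0$ and $e_j-e$ are
normal vectors to $\cH$.

\emph{Verification.}
Suppose that AC-FISTA has generated the prescribed $(A_k,x_k,y_k)$, with $M_k=1$.

If $k$ is not one of the $k_j$, then $t(\tx_k)$ lies between $t(y_k)$ and
$t(y_{k+1})$, so $\nabla f(\tx_k)=\sigma e-\eta e_0$. The point
$\tx_k-\nabla f(\tx_k)$ equals $y_{k+1}$ if $k<k_1$. It equals $y_{k+1}+\eta e_0$
if $k>k_1$, and then $t_0(y_{k+1})=0$. In both cases $y^g_{k+1}=y_{k+1}$ and
$C_k=0$. The iteration is good and produces the prescribed $x_{k+1}\in\Omega$.

If $k=k_j$, then $t(\tx_k)=t(y_k)+\lam_k\omega_je_{j-1}$. Only the $j$-th term of
the sum is nonzero there, and
\[
\nabla f(\tx_k)=\sigma e-\eta e_0+\lam_kg,\qquad
g:=\omega_je_{j-1}-(1+\Delta_k)e_j.
\]
It follows that
\begin{equation}\label{eq:kick}
x_k-a_k\nabla f(\tx_k)=x_{k+1}+\Delta_k(e_j-e)+a_k\eta e_0,\qquad
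\tx_k-\nabla f(\tx_k)=\hat y_j+\eta e_0.
\end{equation}
Since $t_0(\hat y_j)=0$, we get $y^g_{k+1}=\hat y_j$ and $d_k=-\sigma e-\lam_kg$.
Therefore
\[
C_k=\frac{\lam_k^2(2\|g\|^2-\omega_j^2)}{\lam_k^2\|g\|^2+\sigma^2}\in[1,2],
\]
where the lower bound uses $\|g\|^2-\omega_j^2\ge1$ and $\sigma\le\lam_k$. The
iteration is bad, and by the first identity in \eqref{eq:kick} it produces the
prescribed $x_{k+1}$ and $y_{k+1}$.

At most $k/P$ of the indices $0,\ldots,k$ are bad. Hence the mean of
$C_0,\ldots,C_k$ is at most $2/P\le\alpha$, and $M_{k+1}=1$. In every iteration
$s(v_{k+1})=-s(d_k)=\sigma$, so the method does not stop. This completes the
induction. Finally, $f\ge-\sigma/2$ on $\cY$, whereas $f(-e)=-\sigma$.
\end{proof}

\subsection{A strongly convex problem: statement (d)}\label{sub:simplex}

Fix $c\in(\tau,\alpha)$ and put $\eps=(\alpha-c)/6$. Choose $R>0$, depending only
on $c$ and $\eps$, so large that
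\begin{equation}\label{eq:R}
\min\Big\{\frac{2}{\sqrt{k+1}},\ \frac{k+1}{(1-c)R}\Big\}\le c\,\eps
\qquad\forall k\ge0.
\end{equation}
The variables are $r$ and $t=(t_0,\ldots,t_n)$. With $a_{-1}:=0$ and
$b_j:=a_{j-1}/A_{j+1}$, define
\begin{gather*}
\cH=\Omega=[0,R]\times\Big\{t\ge0:\sum_jt_j\le1\Big\},\qquad y_0=(R,e_0),\\
f=\frac c2(r^2+\|t\|^2)+\psi,\qquad
\psi=\frac12\sum_{j=0}^{n-1}[t_j-t_{j+1}-b_j]_+^2.
\end{gather*}
The function $f$ is $c$-strongly convex and its gradient is $(c+4)$-Lipschitz
continuous. Statement (d) follows from the next lemma by taking $D=R+2$, which does
not depend on $n$.

\begin{lemma}
Let $\hat\rho=c(1-c)/(4\sqrt n)$. For every $k<n$, iteration $k$ does not
terminate, is bad, and yields $M_{k+1}=1$ and $t(x_{k+1})=e_{k+1}$.
\end{lemma}

\begin{proof}
Assume the claim for the earlier iterations. By \eqref{eq:AT},
\[
t(\tx_k)=\frac1{A_{k+1}}\sum_{j=0}^ka_{j-1}e_j+\lam_ke_k.
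\]
On $\cH$, the $j$-th term of $\psi$ vanishes when $t_j\le b_j$. At $\tx_k$ this
holds for every $j\ne k$, and so $\nabla\psi(\tx_k)=\lam_k(e_k-e_{k+1})$. Therefore
\[
y^g_{k+1}=P_\cH\big((1-c)\tx_k-\lam_ke_k+\lam_ke_{k+1}\big).
\]
As $t_k(\tx_k)\le2\lam_k$ and $1-c<0.1$, the projection of this argument onto the
nonnegative orthant is obtained from $(1-c)\tx_k$ by setting $t_k=0$ and
$t_{k+1}=\lam_k$. This point belongs to $\cH$, so it is $y^g_{k+1}$. Only the term
$j=k+1$ of $\psi$ can be nonzero there, and
$\|\nabla\psi(y^g_{k+1})\|\le\sqrt2\lam_k$. Consequently,
\[
\|d_k\|\ge c\|\tx_k\|,\qquad
\|\nabla\psi(y^g_{k+1})-\nabla\psi(\tx_k)\|\le3\lam_k.
\]
The coordinates $t_0,\ldots,t_k$ of $\tx_k$ sum to one, so
$\|\tx_k\|\ge(k+1)^{-1/2}$. Also $r(\tx_k)\ge(1-c)R/A_{k+1}$. This is clear for
$k=0$, and follows from \eqref{eq:AT} and $r(x_1)=(1-c)R$ for $k\ge1$. By
\eqref{eq:ak} and \eqref{eq:R}, these bounds give $\lam_k\le\eps\|d_k\|$.

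The convexity of $\psi$ now yields
$0\le\psi(y^g_{k+1})-\ell_\psi(y^g_{k+1};\tx_k)\le3\eps\|d_k\|^2$. Hence
\[
\tau<c\le C_k\le c+6\eps=\alpha,\qquad
\|v_{k+1}\|\ge(1-c-3\eps)\|d_k\|\ge\frac{c(1-c)}{2\sqrt{k+1}}>\hat\rho.
\]
Thus the iteration does not terminate and is bad. The same bound $C_i\le\alpha$
holds for $i<k$, so $M_{k+1}=1$. Finally, the $t$-part of
$x_k-a_k\nabla f(\tx_k)$ is $e_{k+1}-c\,a_kt(\tx_k)$. Its projection onto the
nonnegative orthant is $e_{k+1}$, which is feasible. Hence $t(x_{k+1})=e_{k+1}$.
\end{proof}

\section{Proof of Theorem \ref{thm:restart}}\label{sec:restart}

By scaling, assume that $\mu=1$, so that $L=\tau/\gamma\ge90/\alpha$. We first work
on the whole real line with $h=0$. Both branches of step 3 then reduce to
\[
x_{k+1}=x_k-a_kf'(\tx_k),\qquad y_{k+1}=y^g_{k+1}=\tx_k-f'(\tx_k)/M_k,
\]
and $v_{k+1}=f'(y^g_{k+1})$. The run constructed below visits only finitely many
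points. It is therefore unchanged if we take $h=I_\cH$, where $\cH=\Omega$ is a
compact interval containing all of them.

Put $P=\lceil12/\alpha\rceil$ and $\delta=1/(2P)$. For $a_0=A_1\in(0,1]$, generate
$a_k$ and $A_{k+1}$ by step 1 with $M_k=1$ for $k\ge1$, and define $B_k$ as in
\eqref{eq:B}, whose bounds remain valid. Let $\bar A$ and $\bar B$ be the values of
$A_P$ and $B_P$ when $a_0=1$, and put $\eps:=2/(\bar B-1)$.

\begin{lemma}\label{lem:coast}
For every $a_0\in(0,1]$, we have $0<\eps<1/8$, $\eps B_P\le5/2$ and
$\eps(A_P-B_P)/a_P\ge\delta$.
\end{lemma}

\begin{proof}
We have $1<a_1<2$ and $1/2\le a_{k+1}-a_k\le1$ for $k\ge1$. Hence
$6\le P/2\le a_{P-1}\le P$. Since $A_P=a_{P-1}^2$, \eqref{eq:B} gives
$A_P/2\le B_P\le7A_P/12$. Applied with $a_0=1$, these bounds yield
$3/P^2\le\eps\le72/(17\bar A)<1/8$. As $A_P$ increases with $a_0$, we get
$\eps B_P\le7\eps\bar A/12\le42/17<5/2$. Finally,
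\[
\frac{\eps(A_P-B_P)}{a_P}\ge\frac{3}{P^2}\cdot\frac5{12}\cdot
\frac{a_{P-1}^2}{a_{P-1}+1}\ge\frac{3}{P^2}\cdot\frac5{12}\cdot\frac67\cdot\frac P2
=\frac{15}{28P}\ge\delta.\qedhere
\]
\end{proof}

\noindent{\bf Proof of Theorem \ref{thm:restart}:}
Let $f'$ be the continuous function with
\[
f'(z)=z\quad(z\le-3-\delta),\qquad f'(z)=\eps\quad(-3\le z\le-\tfrac12),\qquad
f'(z)=1\quad(z\ge0),
\]
which is affine on the two remaining intervals. Its slopes lie between $0$ and
$(3+\delta+\eps)/\delta\le6.4P\le L$. Thus $f$ is convex and $f'$ is $L$-Lipschitz
continuous. Take $a_0=1/M_0$ and $y_0=-3+\eps B_P$, which lies in $[-3,-1/2]$ by
Lemma~\ref{lem:coast}. We describe the run assuming that $M_k=1$ for $k\ge1$, and
check this at the end.

\emph{Iterations $0,\ldots,P-1$.} We have $x_k=y_0-\eps A_k$ and
$y_k=y_0-\eps B_k$ for $1\le k\le P$. All evaluations of $f$ take place in
$[-3,-1/2]$, so $C_k=0$. The values $f(y_k)$ decrease strictly, and no restart
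occurs. We reach $y_P=-3$.

\emph{Iteration $P$.} By Lemma~\ref{lem:coast}, $\tx_P=-G$ with $G\ge3+\delta$, so
$y_{P+1}=0$. Since $z\le f'(z)\le1$ on $[-G,0]$,
\[
C_P=2+\frac{2}{G^2}\int_{-G}^0f'(z)\,dz\in[1,3].
\]
The iteration is bad, so the restart test is not applied.

\emph{Iteration $P+1$.} We have $\tx_{P+1}=3(a_P-1)/a_{P+1}>2$. The trial point is
$\tx_{P+1}-1>0$. Its observed curvature is zero and its objective value exceeds
$f(0)$, so the method restarts at $0$. The repeated iteration moves from $0$ to
$-1$ and has $C_{P+1}\in[0,2]$. It is accepted because $f(-1)<f(0)$.

Thus $(A_{P+2},x_{P+2},y_{P+2})=(1,-1,-1)$. This is the triple $(A_1,x_1,y_1)$ of
the run above with $a_0=1$, for which $y_0=-3+\eps\bar B=-1+\eps$. From then on,
the run repeats with period $P+1$. The only nonzero curvatures occur at the indices
$i(P+1)-1$ and $i(P+1)$ with $i\ge1$. Hence
$\sum_{j<k}C_j\le5k/(P+1)\le\alpha k$, and by induction $M_k=1$ for all $k\ge1$.
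Finally, every trial point is at least $-3$, so every residual is at least $\eps$.
The method never stops if $\hat\rho<\eps$. \qed

\section{Concluding remarks}\label{sec:end}

We have determined the worst-case order of AC-FISTA for every $\alpha\ne0.9$ and
$\gamma\le1/20$. Below the threshold, averaging limits the bad iterations well
enough to preserve the nonconvex rate, but not well enough to preserve
acceleration. Above it, exponentially many consecutive iterations can be bad. The
convergence proof relies on the error terms in Lemma~\ref{lem:descent}(b) being
summable. A restart resets $\lam_k$ to one and destroys this property, which is
what the cycle exploits. These are worst-case results, and they do not conflict
with the good performance reported in \cite{LM2}.

Several questions remain. At $\alpha=0.9$, Theorem~\ref{thm:upper}(b) and
Theorem~\ref{thm:lower}(a) and (c) apply, but they do not match. We do not claim
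that the powers of $\gamma$ in Theorem~\ref{thm:upper}, or the constant $1/20$, are
optimal. Finally, Theorem~\ref{thm:lower} concerns the standard rule and uses
instances whose dimension grows with $K$. The worst case in a fixed dimension is
not determined here.

\begin{thebibliography}{99}

\bibitem{AT}
A.~Auslender and M.~Teboulle.
Interior gradient and proximal methods for convex and conic optimization.
{\em SIAM Journal on Optimization}, 16(3):697--725, 2006.

\bibitem{BT}
A.~Beck and M.~Teboulle.
A fast iterative shrinkage-thresholding algorithm for linear inverse problems.
{\em SIAM Journal on Imaging Sciences}, 2(1):183--202, 2009.

\bibitem{CDHS}
Y.~Carmon, J.~C. Duchi, O.~Hinder, and A.~Sidford.
Lower bounds for finding stationary points I.
{\em Mathematical Programming}, 184:71--120, 2020.

\bibitem{GL}
S.~Ghadimi and G.~Lan.
Accelerated gradient methods for nonconvex nonlinear and stochastic programming.
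{\em Mathematical Programming}, 156:59--99, 2016.

\bibitem{Jaggi}
M.~Jaggi.
Revisiting Frank--Wolfe: projection-free sparse convex optimization.
In {\em International Conference on Machine Learning}, 2013.

\bibitem{Lan}
G.~Lan.
The complexity of large-scale convex programming under a linear optimization oracle.
arXiv:1309.5550, 2013.

\bibitem{LLX}
G.~Lan, T.~Li, and Y.~Xu.
Projected gradient methods for nonconvex and stochastic optimization: new
complexities and auto-conditioned stepsizes.
arXiv:2412.14291, 2024.

\bibitem{LRP}
L.~Lessard, B.~Recht, and A.~Packard.
Analysis and design of optimization algorithms via integral quadratic constraints.
{\em SIAM Journal on Optimization}, 26(1):57--95, 2016.

\bibitem{LL}
T.~Li and G.~Lan.
A simple uniformly optimal method without line search for convex optimization.
arXiv:2310.10082, 2023.

\bibitem{LM1}
J.~Liang and R.~D.~C. Monteiro.
An average curvature accelerated composite gradient method for nonconvex smooth
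composite optimization problems.
{\em SIAM Journal on Optimization}, 31(1):217--243, 2021.

\bibitem{LM2}
J.~Liang and R.~D.~C. Monteiro.
Average curvature FISTA for nonconvex smooth composite optimization problems.
arXiv:2105.06436, 2021; revised February 2023.

\bibitem{MM}
Y.~Malitsky and K.~Mishchenko.
Adaptive gradient descent without descent.
In {\em International Conference on Machine Learning}, 2020.

\bibitem{Nes}
Y.~Nesterov.
{\em Introductory Lectures on Convex Optimization: A Basic Course}.
Kluwer, 2004.

\bibitem{OC}
B.~O'Donoghue and E.~Cand\`es.
Adaptive restart for accelerated gradient schemes.
{\em Foundations of Computational Mathematics}, 15:715--732, 2015.

\bibitem{YI}
S.~Yagishita and M.~Ito.
Simple linesearch-free first-order methods for nonconvex optimization.
arXiv:2509.14670, 2025.

\end{thebibliography}

\end{document}
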